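# Optimal Contourization for Random-Discretization Monte Carlo Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Wang (2002) sample from a density known up to a constant by sorting $n$ uniform points into $l$ contours of equal size and resampling $m$ of them. They prove a law of large numbers, without a rate, for continuous densities with compact support and no flat parts. We determine, for every density, the best accuracy of a scheme of this kind. Consider all samplers that weight the $n$ points by an $l$-step function of the density and then resample without bias. Their smallest worst-case mean absolute error, over integrands bounded by one, is
$$m^{-1/2}+\rho_n+l^{-1/2}q_l,$$
up to absolute constant factors in the error and in $l$. Here $\rho_n^2$ is the collision probability of $n$ equal-volume contours, and $q_l\le1$ is the $L^1$ distance from the density to the functions with $l$ values. A single algorithm with randomly placed contours attains this order, and it is consistent for every density and every integrand that is integrable under the target. For bounded densities without flat parts we also find the exact order of the error of the original algorithm, whose contour term is at least $q_l$. For a truncated normal density in dimension $k$, the number of contours needed for a fixed small error falls from exponential in $k$ to a constant, although $n$ must remain exponential.

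**Keywords:** random sample generation, Monte Carlo integration, contourization, quantization, importance resampling, lower bounds

**AMS Subject Classification:** Primary 65C05; Secondary 65D30, 60F05

## 1. Introduction

The sampler of Fu and Wang (2002) draws a pool of $n$ uniform points and sorts it by the height of a density $f$. It cuts the sorted list into $l$ contours, gives all points of a contour the same weight, and resamples $m$ points. Three questions arise when the output is used to integrate a function $H$:

1. For which $f$ and $H$ is the sample average consistent?
2. How does its error depend on $n$, $m$ and $l$?
3. How many contours are needed, and where should they be placed?

Theorem 2 of Fu and Wang (2002) addresses the first question. It gives convergence in probability when $f$ is continuous on a compact support and has no flat parts, and $H$ is Lebesgue integrable. Wang and Lee (2014) developed the method further. We know of no error rate in $l$ for either version.

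More is known for $l=n$, where the method is the sampling-importance-resampling (SIR) of Rubin (1988). Agapiou et al. (2017) bounded the error of the weighted pool by a second moment of $f$. Chatterjee and Diaconis (2018) related the required pool size to relative entropy. Block and Shetty (2026) gave upper bounds without moment conditions, together with matching lower bounds, over families of targets, for estimating the normalizing constant. These results do not concern contours.

The closest work on the third question comes from quadrature theory. Bakhvalov (1959) showed that randomization gains a factor $l^{-1/2}$ for $l$-point rules on smoothness classes. Novak (1992) obtained the rate $l^{-3/2}$ for bounded monotone integrands. Dereich, Müller-Gronbach and Ritter (2006) studied randomized integration of Lipschitz functions against a general measure. Their upper bound involves quantization numbers of order two and their lower bound involves differences of those of order one, so the two bounds agree only under regularity conditions.

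Here we keep the first and last steps of the sampler and replace the contourization by a random one. The main result, Theorem 2, has the following content.

- The error for bounded integrands is at most $m^{-1/2}+15\rho_n+3L^{-1/2}q_L$, where $l\ge8$ and $L=\lfloor l/8\rfloor$.
- Every $l$-contour sampler, as defined in Section 3, has worst-case error at least $(m^{-1/2}+\rho_n+l^{-1/2}q_{4l})/19$. This holds for each individual $f$, even if the sampler is designed for that $f$.
- The law of large numbers holds for every density and every $H$ integrable under the target, however $n,m,l$ tend to infinity.
- For square integrable $f$ and bounded $H$, the central limit theorem of SIR is retained as soon as $l^3/\min(m,n)\to\infty$.

The upper bound of order $m^{-1/2}+\rho_n$ for SIR itself is a standard truncation estimate. What is new is the contour term, the algorithm that attains it, and the matching lower bound for each density. No regularity is needed, because the same quantization numbers govern both bounds.

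Section 2 introduces $\rho_n$ and $q_l$. Section 3 describes the algorithm and proves the main theorem, and Section 4 works out examples. Section 5 analyzes the original equal-size contours, and Section 6 concludes.

## 2. Notations and Preliminary Results

Let $\mu$ be an atomless Borel probability measure on $\mathbb R^k$ from which we can sample. Normalized Lebesgue measure on the support gives the setting of Fu and Wang, and other choices allow unbounded supports. The target is $P(dx)=f(x)\mu(dx)$, where $f\ge0$ is any Borel function with $\int f\,d\mu=1$. We write $Q(H)=\int H\,dQ$, and norms refer to $L^p(\mu)$. The *risk* of a random probability measure $Q$ is
$$R(Q)=\sup_{|H|\le1}\mathbb E\,|Q(H)-P(H)|,$$
where the supremum is over nonrandom Borel functions.

Let $f^*$ be the nonincreasing rearrangement of $f$ on $(0,1)$. By Ryff's theorem (Bennett and Sharpley, 1988, Chapter 2, Section 7), there is a measurable function $T$, uniformly distributed on $(0,1)$ under $\mu$, such that $f=f^*\circ T$ almost everywhere. The equal-volume contours are
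$$E_{li}=\{(i-1)/l<T\le i/l\},\qquad i=1,\dots,l.$$
Let $g_l$ be the function equal on each $E_{li}$ to the $\mu$-average of $f$ there. We say that $f$ has *no flat parts* if $\mu\{f=b\}=0$ for all $b$. In that case $g_l$ is the simple density in Theorem 1 of Fu and Wang (2002).

Define
$$\rho_n=\Big(\sum_{i=1}^nP(E_{ni})^2\Big)^{1/2},\qquad q_l=\inf_{c_1,\dots,c_l\in\mathbb R}\int\min_i|f-c_i|\,d\mu .\tag{1}$$
The numbers $P(E_{ni})$ are nonincreasing in $i$ and sum to one. Together with the Cauchy–Schwarz inequality this gives
$$n^{-1/2}\le\rho_n\le\min\{P(E_{n1})^{1/2},\ \|f\|_2\,n^{-1/2}\}.$$
In particular $\rho_n\to0$ for every $f$. The number $q_l$ is the $l$th quantization number of order one of the law of $f$ under $\mu$ (Graf and Luschgy, 2000). It is nonincreasing in $l$, and $q_l\le\min\{1,\|f-g_l\|_1\}$.

For an interval $J=(a,b)\subset(0,1)$ with midpoint $c$, put
$$\kappa(J)=\int_a^cf^*-\int_c^bf^*=\int_a^b|f^*(t)-f^*(c)|\,dt .$$

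**THEOREM 1** *For every density $f$ the following statements hold.*

1. *If $x^{(1)},\dots,x^{(n)}$ are independent with law $\mu$ and $|H|\le1$, then*
$$\mathbb E\Big|\frac1n\sum_{j=1}^nf(x^{(j)})H(x^{(j)})-P(H)\Big|\le3\rho_n .$$
2. *If $q_N>0$, there are disjoint open intervals $J_1,\dots,J_N\subset(0,1)$ with $\kappa(J_i)=q_N/N$ for all $i$.*
3. *If $\log f$ has finite variance $\sigma^2$ under $P$, then $q_l\le2\pi\max(1,\sigma)/l$.*
4. *If the law of $\log f$ under $P$ has a Lebesgue density bounded by $\beta$, then $q_l\ge\frac14\min\{1,(4\beta l)^{-1}\}$.*

**Proof:**

1. Write $p_i=P(E_{ni})$, and split $fH$ into its parts on $E_{n1}$ and on the complement. The first part contributes at most $2p_1\le2\rho_n$. For $i\ge2$ we have $f\le np_{i-1}$ almost everywhere on $E_{ni}$. Hence the average of the second part has variance at most
$$\frac1n\sum_{i\ge2}\int_{E_{ni}}f^2\,d\mu\le\sum_{i\ge2}p_{i-1}p_i\le\rho_n^2 .$$

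2. Put $\eta=q_N/N$ and $t_0=0$. Suppose that $j<N$ and that $t_0<\dots<t_j$ satisfy $\kappa((t_{i-1},t_i))=\eta$ for $1\le i\le j$. If $\kappa((t_j,1))<\eta$, the values of $f^*$ at the midpoints of these at most $j+1$ intervals approximate $f^*$ with $L^1$ error less than $N\eta=q_N$. This contradicts (1). So $\kappa((t_j,1))\ge\eta$. Since $\kappa$ is continuous in the endpoints, some $t_{j+1}\in(t_j,1]$ satisfies $\kappa((t_j,t_{j+1}))=\eta$.

3. We use the companding device of Bennett (1948). Let $s=\max(1,\sigma)$ and $\lambda=P(\log f)$, and put
$$\psi(y)=y\{1+(\log y-\lambda)^2/s^2\},\qquad\psi(0)=0 .$$
Then $\psi'(y)=\{s^2-1+(\log y-\lambda+1)^2\}/s^2\ge0$ and $\int_0^\infty dy/\psi(y)=\pi s$. Choose $0=c_1<\dots<c_{l+1}=\infty$ so that $1/\psi$ has integral $\pi s/l$ between consecutive points. For $c_i\le y<c_{i+1}$, monotonicity of $\psi$ gives $y-c_i\le\psi(y)\pi s/l$. Finally, $\mu(\psi(f))=1+\sigma^2/s^2\le2$.

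4. Fix $c_1,\dots,c_l$ and let $t=(4\beta l)^{-1}$. With $P$-probability at least $1-2t\beta l=1/2$, we have $|\log f-\log c_i|\ge t$ for every positive $c_i$. On this event $\min_i|1-c_i/f|\ge1-e^{-t}\ge\frac12\min(1,t)$. The claim follows from $\int\min_i|f-c_i|\,d\mu\ge\int\min_i|1-c_i/f|\,dP$. ■

The variance in part 3 is finite whenever $f\in L^p(\mu)$ for some $p>1$. For the lower bounds we use random signs, following Bakhvalov (1959).

**LEMMA 1** *If $h_1,\dots,h_N$ have disjoint supports and $|h_i|\le1$, then*
$$R(Q)\ge2^{-1/2}\,\mathbb E\Big(\sum_{i=1}^N\{Q(h_i)-P(h_i)\}^2\Big)^{1/2}.$$

**Proof:** Average $\mathbb E|Q(H)-P(H)|$ over $H=\sum_i\epsilon_ih_i$, with independent uniform signs $\epsilon_i$. Then apply Khintchine's inequality $\mathbb E|\sum_i\epsilon_it_i|\ge2^{-1/2}(\sum_it_i^2)^{1/2}$ (Szarek, 1976). ■

## 3. The Algorithm

Fix $n\ge2$, $m\ge1$ and $l\ge8$, and let $L=\lfloor l/8\rfloor$. None of the three steps uses the normalizing constant of $f$.

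### 3.1. Discretization

Draw the pool $x^{(1)},\dots,x^{(n)}$ independently from $\mu$, and relabel it so that $f(x^{[1]})\ge\dots\ge f(x^{[n]})$. Put
$$Z_n=\frac1n\sum_{j=1}^nf(x^{(j)}),\qquad w_j=\frac{f(x^{[j]})}{nZ_n},\qquad P_n=\sum_{j=1}^nw_j\delta_{x^{[j]}} .$$
If $Z_n=0$, take $w_j=1/n$. Let $\nu_r=w_r-w_{r+1}\ge0$ for $1\le r<n$.

### 3.2. Contourization

For integers $0\le a<b\le n$, the *block* $(a,b]$ consists of the ranks $a+1,\dots,b$. Its *cost* is
$$K(a,b)=\sum_{a<r<b}\min(r-a,\,b-r)\,\nu_r .\tag{2}$$
Among the partitions of $(0,n]$ into at most $2L$ blocks, choose one whose largest cost is least, breaking ties by a fixed rule.

Next, treat the blocks independently. In the block $(a,b]$, start from $\nu'=(\nu_r)_{a<r<b}$. Repeat the following move while $\nu'$ has at least four positive coordinates.

> Let $r_1,\dots,r_4$ be the first four indices with $\nu'_r>0$. Put $z_{r_i}=\prod_{j\ne i}(r_i-r_j)^{-1}$, and $z_r=0$ at all other indices. Let $t_+,t_->0$ be the largest numbers for which $\nu'+t_+z$ and $\nu'-t_-z$ are nonnegative. Replace $\nu'$ by the first of these vectors with probability $t_-/(t_++t_-)$, and by the second otherwise.

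This is the martingale step of the cube method of Deville and Tillé (2004). We use it to produce a random quadrature rule of degree two, in the spirit of Haber (1969).

The vector $z$ is a third divided difference, so it annihilates polynomials of degree at most two. In particular it has coordinates of both signs, and $t_\pm$ are finite. Each move has mean zero, removes a positive coordinate and creates none. The final $\nu'$ is therefore nonnegative, has at most three positive coordinates, and satisfies
$$\mathbb E(\nu'\mid\text{pool})=\nu,\qquad\sum_{a<r<b}r^d\nu'_r=\sum_{a<r<b}r^d\nu_r\quad(d=0,1,2).\tag{3}$$

Define the new weights by
$$v_j=w_b+\sum_{r=j}^{b-1}\nu'_r,\qquad a<j\le b .$$
By (3), $v_{a+1}=w_{a+1}$ and $v_b=w_b$, and $v$ and $w$ have the same sum over the block. Thus $v$ is a nonincreasing probability vector with at most $4\cdot2L\le l$ distinct values. Moreover, $v_j=v_{j+1}$ whenever $w_j=w_{j+1}$. The *contours* are the sets of pool points on which $v$ is constant. Each is the intersection of the pool with a band of values of $f$.

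### 3.3. Sampling

Select a contour with probability equal to its total $v$-weight, and then select one of its points uniformly. Doing this $m$ times independently gives a sample $y^{[1]},\dots,y^{[m]}$ from $G=\sum_jv_j\delta_{x^{[j]}}$. Let $\hat P$ be its empirical measure, so that
$$\hat P(H)=\frac1m\sum_{j=1}^mH(y^{[j]}).$$

We compare this algorithm with the following class. An *$l$-contour sampler* sees the pool and may use additional random numbers and full knowledge of $f$. It chooses a function $\phi\ge0$, constant on each of at most $l$ intervals that partition $[0,\infty)$, such that
$$G=\sum_j\phi(f(x^{(j)}))\,\delta_{x^{(j)}}$$
is a probability measure. It then returns $m$ pool points whose empirical measure $\hat P$ has conditional mean $G$, given the pool and $\phi$.

The class contains our algorithm, and it contains that of Fu and Wang when $f$ has no flat parts. For $l\ge n$ it contains SIR. Stratified, systematic and residual resampling are all allowed.

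**THEOREM 2** *Let $f$ be any density with respect to $\mu$, and let $n\ge2$ and $m\ge1$.*

1. *For $l\ge8$ and $L=\lfloor l/8\rfloor$, the algorithm above satisfies*
$$R(\hat P)\le\frac1{\sqrt m}+15\rho_n+\frac{3q_L}{\sqrt L}.$$
2. *For $l\ge1$, every $l$-contour sampler satisfies*
$$R(\hat P)\ge\frac1{19}\Big(\frac1{\sqrt m}+\rho_n+\frac{q_{4l}}{\sqrt l}\Big).$$
3. *For every $H\in L^1(P)$, the algorithm above satisfies $\hat P(H)\to P(H)$ in probability as $n,m,l\to\infty$ in any manner.*
4. *Let $f\in L^2(\mu)$, and let $H$ be bounded with $V_1=\operatorname{Var}_P(H)>0$. Put $V_2=\int f^2\{H-P(H)\}^2d\mu$. If $n,m\to\infty$ and $l^3/\min(m,n)\to\infty$, the algorithm above satisfies*
$$\frac{\hat P(H)-P(H)}{(V_1/m+V_2/n)^{1/2}}\xrightarrow{d}N(0,1).$$

The upper bounds rest on an estimate that holds for every realization of the pool. Put
$$D=\min_{c_1,\dots,c_L}\sum_{j=1}^n\min_i|w_j-c_i|\le1 .$$

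**LEMMA 2** *Given the pool, $G$ has mean $P_n$, and $\operatorname{Var}(G(H))\le8D^2/L$ whenever $|H|\le1$.*

**Proof:** The statement about the mean follows from (3). For the variance, we first show that every chosen block has cost at most $D/L$.

Pair the rank $a+i$ with the rank $b+1-i$. For every real $c$,
$$K(a,b)=\sum_{1\le i\le(b-a)/2}(w_{a+i}-w_{b+1-i})\le\sum_{a<j\le b}|w_j-c| .\tag{4}$$
Take optimal levels $c_1,\dots,c_L$ and assign each $w_j$ to its nearest level, choosing the larger one in case of a tie. This divides $(0,n]$ into at most $L$ blocks, whose total cost is at most $D$ by (4). If $D=0$ the claim follows, so assume $D>0$.

Let $d_r$ be the distance from $r$ to the set of endpoints of these blocks, and let $S_r=\sum_{s\le r}d_s\nu_s$. By (2), $S_{n-1}\le D$. For each $i=1,\dots,L-1$, add as a new endpoint the first $r$ with $S_r>iD/L$, if there is one. The refined partition has fewer than $2L$ blocks.

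Each of its blocks $(a,b]$ satisfies $S_{b-1}-S_a\le D/L$. Otherwise some $iD/L$ with $1\le i\le L-1$ would lie strictly between $S_a$ and $S_{b-1}$, and an endpoint would have been added strictly between $a$ and $b$. Also $\min(r-a,b-r)\le d_r$ for $a<r<b$. Hence $K(a,b)\le D/L$ throughout the refined partition. By minimality, the same holds for the partition chosen by the algorithm.

Now fix a chosen block $(a,b]$, and let $\bar w$ be the common average of $v$ and $w$ on it. Then
$$v_j-\bar w=\sum_{a<r<b}\nu'_r\Big\{1(j\le r)-\frac{r-a}{b-a}\Big\}.$$
The absolute value of the term in braces, summed over $a<j\le b$, equals $2(r-a)(b-r)/(b-a)$. This is a quadratic polynomial in $r$. So (3) gives, for every outcome of the random moves,
$$\sum_{a<j\le b}|v_j-\bar w|\le\sum_{a<r<b}\frac{2(r-a)(b-r)}{b-a}\,\nu_r\le2K(a,b)\le\frac{2D}L .$$
The contribution of this block to $G(H)$ therefore lies within $2D/L$ of a number determined by the pool, and its variance is at most $4D^2/L^2$. There are at most $2L$ blocks, and they are treated independently. ■

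**Proof of Theorem 2:**

1. Let $|H|\le1$. We bound the three terms of
$$\hat P(H)-P(H)=\{\hat P(H)-G(H)\}+\{G(H)-P_n(H)\}+\{P_n(H)-P(H)\}.\tag{5}$$
The first has mean absolute value at most $m^{-1/2}$.

   The third equals $\{Z_nP_n(H)-P(H)\}+(1-Z_n)P_n(H)$. By Theorem 1(1), applied to $H$ and to the constant $1$, its mean absolute value is at most $6\rho_n$.

   For the second term, fix any $c_1,\dots,c_L$. Using the levels $c_i/(nZ_n)$ in the definition of $D$ gives
$$Z_nD\le\frac1n\sum_j\min_i|f(x^{(j)})-c_i|,$$
and this is trivially true when $Z_n=0$. Hence
$$\mathbb E(Z_nD)\le q_L .\tag{6}$$
Since $D\le1$, we have $D\le Z_nD+|1-Z_n|$, and so $\mathbb ED\le q_L+3\rho_n$. By Lemma 2, the second term has mean absolute value at most $(8/L)^{1/2}(q_L+3\rho_n)$. Adding the three bounds proves part 1.

2. We apply Lemma 1 to three families of functions.

   *The sample size.* Since $P$ is atomless, $\mathbb R^k$ can be partitioned into sets $A_1,\dots,A_N$ with $P(A_i)=1/N$. Each $\hat P(A_i)$ is a multiple of $1/m$, so
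$$\sum_i\{\hat P(A_i)-1/N\}^2=\sum_i\hat P(A_i)^2-\frac1N\ge\frac1m-\frac1N .$$
Letting $N\to\infty$ gives $R(\hat P)\ge(2m)^{-1/2}$.

   *The pool size.* Let $I$ be the set of those $i$ for which $E_{ni}$ contains no pool point. Each $i$ belongs to $I$ with probability $(1-1/n)^n\ge1/4$, and then $\hat P(E_{ni})=0$. Therefore
$$\sqrt2\,R(\hat P)\ge\mathbb E\Big(\sum_{i\in I}P(E_{ni})^2\Big)^{1/2}\ge\frac1{\rho_n}\,\mathbb E\sum_{i\in I}P(E_{ni})^2\ge\frac{\rho_n}4 .$$

   *The number of contours.* We may assume $q_{4l}>0$. Take the intervals $J_1,\dots,J_{4l}$ of Theorem 1(2), and let $\eta=q_{4l}/(4l)$. Let $h_i$ equal $1$ where $T$ lies in the left half of $J_i$, $-1$ where it lies in the right half, and $0$ elsewhere. Then $P(h_i)=\eta$. The sum $\sum_jh_i(x^{(j)})$ has a symmetric law, so it is nonpositive with probability at least $1/2$.

   Since $f^*$ is monotone, $\phi\circ f^*$ is constant on each of at most $l$ intervals that partition $(0,1)$. Whatever $\phi$ is chosen, $\phi\circ f^*$ is thus constant on all but at most $l-1$ of the $J_i$. For each $J_i$ on which it is constant, $G(h_i)$ is a nonnegative multiple of $\sum_jh_i(x^{(j)})$.

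   Let $Y$ be the number of $i$ with $G(h_i)\le0$. We have shown that $\mathbb EY\ge2l-(l-1)\ge l$. As $Y\le4l$, it follows that $\mathbb E\sqrt Y\ge\mathbb EY/(2\sqrt l)\ge\sqrt l/2$. By the conditional Jensen inequality and Lemma 1,
$$R(\hat P)\ge R(G)\ge\frac\eta{\sqrt2}\,\mathbb E\sqrt Y\ge\frac{q_{4l}}{8\sqrt2\,\sqrt l}.$$

   The three bounds together give $m^{-1/2}+\rho_n+l^{-1/2}q_{4l}\le13\sqrt2\,R(\hat P)\le19R(\hat P)$.

3. For bounded $H$ the claim follows from part 1, because $\rho_n\to0$ and $q_L\le1$. In general, let $H_c=|H|\,1(|H|>c)$. By Lemma 2, $\hat P(H_c)$ has conditional mean $P_n(H_c)$ given the pool. Hence
$$\mathbb E\{\hat P(H_c)\,1(Z_n\ge1/2)\}\le2\,\mathbb E\{Z_nP_n(H_c)\}=2P(H_c).$$
The right side does not depend on $n,m,l$, and it tends to zero as $c\to\infty$. Also $\Pr(Z_n<1/2)\le6\rho_n\to0$. Apply the bounded case to $H\,1(|H|\le c)$, and then let $c\to\infty$.

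4. Theorem 1(3) gives $q_L=O(1/l)$. By (6) and $Z_n\to1$ we get $D=O_p(1/l)$. By Lemma 2, the second term of (5) is then $O_p(l^{-3/2})$. Since $V_1,V_2>0$, this is negligible compared with $(V_1/m+V_2/n)^{1/2}$.

   The central limit theorem and Slutsky's theorem give $\sqrt n\{P_n(H)-P(H)\}\xrightarrow{d}N(0,V_2)$. The proof of part 1 shows that $\operatorname{Var}_G(H)\to V_1$ in probability. Since $H$ is bounded, the Berry–Esseen theorem shows that the conditional law of $\sqrt m\{\hat P(H)-G(H)\}$, given the pool and $v$, converges in probability to $N(0,V_1)$. The two scaled terms therefore converge jointly to independent normal variables. The claim follows along every subsequence on which $m/(m+n)$ converges, and hence along the whole sequence. ■

Parts 1 and 2 evaluate $q$ at different multiples of $l$. This difference disappears when we ask how many contours a given accuracy requires. For $0<\varepsilon\le1$, put
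$$l_\varepsilon=\min\{l\ge1:q_l\le\varepsilon\sqrt l\}.$$

**COROLLARY 1** *For every density, an $l$-contour sampler with risk at most $\varepsilon$ must have*
$$m\ge(19\varepsilon)^{-2},\qquad\rho_n\le19\varepsilon,\qquad l\ge l_\varepsilon/361 .$$
*The algorithm above has risk at most $\varepsilon$ whenever*
$$m\ge9\varepsilon^{-2},\qquad\rho_n\le\varepsilon/45,\qquad l\ge648\,l_\varepsilon .$$
*Moreover, $l_\varepsilon\le\lceil\varepsilon^{-2}\rceil$ always, and $l_\varepsilon\le\lceil(2\pi\max(1,\sigma)/\varepsilon)^{2/3}\rceil$ if $\sigma^2=\operatorname{Var}_P(\log f)<\infty$.*

**Proof:** If the risk is at most $\varepsilon$, Theorem 2(2) gives the conditions on $m$ and $\rho_n$. It also gives $q_{361l}\le q_{4l}\le19\varepsilon\sqrt l=\varepsilon\sqrt{361l}$, so $l_\varepsilon\le361l$. Under the second set of conditions we have $L\ge81l_\varepsilon$, and each term in Theorem 2(1) is at most $\varepsilon/3$. The last assertions follow from $q_l\le1$ and Theorem 1(3). ■

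**REMARK 1** By Lemma 2, each $y^{[j]}$ has exactly the law of an SIR draw from a pool of size $n$, for every $l\ge8$. Contourization therefore adds no bias.

**REMARK 2** The first two bounds in the proof of part 2 use only that the output consists of $m$ pool points. No rule for selecting from the pool can improve the order $m^{-1/2}+\rho_n$, for any density.

**REMARK 3** The random moves take $O(n)$ operations in total. By (4), each cost is available from the partial sums of $w$, and by (2) costs increase when a block is enlarged. One greedy scan therefore finds the fewest blocks with costs below a given threshold. Bisection with $O(\log n)$ scans minimizes the largest cost to within $n^{-2}$, which adds at most $2n^{-3/2}$ to the bound of part 1. This version takes $O(n\log n)$ operations, the same order as sorting the pool.

## 4. Examples

We write $A\asymp B$ when $A/B$ is bounded above and below by positive constants.

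**EXAMPLE 1** Let $\mu$ be uniform on $[0,1]^2$ and let $f(x)=18x_1(1-x_1)x_2^2$, the first example of Fu and Wang (2002). As $f$ is bounded, $\rho_n\asymp n^{-1/2}$ and $\sigma<\infty$. Under $P$, the variable $-2\log x_2$ is exponential with rate $3/2$ and independent of $x_1$. So Theorem 1(4) applies with $\beta=3/2$, and $q_l\asymp1/l$. The algorithm has
$$R(\hat P)\asymp m^{-1/2}+n^{-1/2}+l^{-3/2},$$
and no $l$-contour sampler has a smaller order.

**EXAMPLE 2** Let $\mu$ be uniform on $(0,1)$ and let $f(x)=(1-\gamma)x^{-\gamma}$, with $1/2<\gamma<1$. This density is not square integrable. We have $P(E_{ni})=n^{\gamma-1}\{i^{1-\gamma}-(i-1)^{1-\gamma}\}$, so $\rho_n\asymp n^{\gamma-1}$. Under $P$, $\log f$ is a shifted exponential variable, so again $q_l\asymp1/l$. The optimal order, attained by the algorithm, is
$$m^{-1/2}+n^{\gamma-1}+l^{-3/2},$$
with constants depending on $\gamma$.

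**EXAMPLE 3** A log-concave Lebesgue density on $\mathbb R^k$ has $\operatorname{Var}_P(\log f)\le k$ (Fradelizi, Madiman and Wang, 2016). So if $\mu$ is uniform on a set containing its support, then $l_\varepsilon=O(k^{1/3}\varepsilon^{-2/3})$.

This bound is sharp. For $k\ge2$, let $\mu$ be uniform on the ball of radius $2\sqrt k$, and let $P$ be the standard normal law conditioned on that ball. The ball has normal probability at least $3/4$ by Markov's inequality. Before conditioning, $|x|^2/2$ has a gamma law with shape $k/2$, whose density is $O(k^{-1/2})$ by Stirling's formula. Thus $\beta=O(k^{-1/2})$, and Theorem 1 gives, with absolute constants,
$$q_l\asymp\min\{1,\sqrt k/l\},\qquad l_\varepsilon\asymp\min\{\varepsilon^{-2},\,k^{1/3}\varepsilon^{-2/3}\}.$$

The pool must still be large. The ball $A$ of radius $\sqrt{2k}$ has $P(A)\ge1/2$ and $\mu(A)=2^{-k/2}$. Hence $\rho_n\ge1/2$ whenever $n\le2^{k/2}$.

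## 5. Curse of Equal Volumes

We now turn to the original algorithm. Let $n=lu\ge2$ with $u$ an integer, and replace $w$ by its averages over $l$ consecutive groups of $u$ ranks. Let $\tilde G$ be the resulting measure, and let $\tilde P$ be the empirical measure of $m$ independent draws from it.

**THEOREM 3**

1. *For every density, $R(\tilde P)\ge\int(f-l)_+\,d\mu$.*
2. *If $f\le M$ and $f$ has no flat parts, then*
$$\big|R(\tilde P)-\|f-g_l\|_1\big|\le m^{-1/2}+3Mn^{-1/2}.$$
*Consequently, $R(\tilde P)\asymp m^{-1/2}+n^{-1/2}+\|f-g_l\|_1$, with constants depending only on $M$.*

**Proof:**

1. Every pool point has $\tilde G$-weight at most $1/u$. Hence $\mathbb E\tilde P(A)\le n\mu(A)/u=l\mu(A)$ for every Borel set $A$. Take $H$ to be the indicator of $A=\{f>l\}$.

2. Since $f$ has no flat parts, $T(x^{[j]})$ is almost surely increasing in $j$. Let $g=g^*\circ T$, where $g^*$ is nonincreasing with values in $[0,M]$. The function $\hat g(t)=g(x^{[\lceil nt\rceil]})$ is the nonincreasing rearrangement of $g$ under the empirical measure $\mu_n$ of the pool. Therefore
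$$\mathbb E\int_0^1|\hat g-g^*|\,dt=\int_0^M\mathbb E\,|\mu_n(g>y)-\mu(g>y)|\,dy\le\frac M{2\sqrt n}.\tag{7}$$

   Let $\Pi$ denote averaging over the $l$ equal subintervals of $(0,1)$. It is a contraction in $L^1$, and $\Pi f^*=g_l^*$. Applying (7) to $f$ and to $g_l$ gives $\mathbb E\int_0^1|\Pi\hat f-\hat g_l|\,dt\le M/\sqrt n$. For $|H|\le1$ we have
$$Z_n\tilde G(H)=\int_0^1(\Pi\hat f)(t)\,H(x^{[\lceil nt\rceil]})\,dt,\qquad\mu_n(g_lH)=\int_0^1\hat g_l(t)\,H(x^{[\lceil nt\rceil]})\,dt .$$
Since $\mu(f^2)\le M$, $\mu(g_l^2)\le M$ and $M\ge1$, it follows that
$$\mathbb E|\tilde G(H)-\mu(g_lH)|\le\mathbb E|1-Z_n|+\frac M{\sqrt n}+\mathbb E|\mu_n(g_lH)-\mu(g_lH)|\le\frac{3M}{\sqrt n}.$$
Including the resampling error gives
$$\mathbb E|\tilde P(H)-\mu(g_lH)|\le m^{-1/2}+3Mn^{-1/2}.\tag{8}$$
As $\sup_{|H|\le1}|\mu(g_lH)-P(H)|=\|f-g_l\|_1$, the first claim follows. The second follows from the first and the bound $R(\tilde P)\ge(m^{-1/2}+n^{-1/2})/19$ of Theorem 2(2). ■

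Part 2 applies to the densities treated by Fu and Wang, which are bounded and have no flat parts. For each of them $\|f-g_l\|_1\ge q_l$. So with $8l$ random contours, the contour term in Theorem 2(1) is at most $3/\sqrt l$ times that of $l$ equal-size contours.

The gap can be much larger. In Example 1 we have $q_l\le\|f-g_l\|_1\le\sup f/l$. In Example 2 we apply Theorem 3(1), and in Example 3 we use $\int(f-l)_+d\mu\ge P(A)-l\mu(A)$. This gives the following comparison.

| Example | Equal-size contours | Contour term of the new algorithm |
|---|---|---|
| 1 | contour term of order $l^{-1}$ | order $l^{-3/2}$ |
| 2 | risk at least of order $l^{-(1-\gamma)/\gamma}$ | order $l^{-3/2}$ |
| 3 | risk at least $\frac12-l\,2^{-k/2}$ | order $\min\{l^{-1/2},\sqrt k\,l^{-3/2}\}$ |

**EXAMPLE 4** Theorem 2(3) is false for equal-size contours. Take $f(x)=2x$ and $H(x)=x^{-3/2}$ on $(0,1)$, so that $P(H)=4$. Since $g_l\ge1/l$, we have $\mu(g_lH)=\infty$. Applying (8) to truncations of $H$ shows that, for fixed $l$, $\tilde P(H)\to\infty$ in probability as $n,m\to\infty$. A diagonal choice gives sequences $n,m,l\to\infty$ along which $\tilde P(H)$ is inconsistent.

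## 6. Discussions and Conclusions

The error of an optimal contour sampler separates into a resampling term, a pool term and a contour term. Theorem 2 identifies all three for every density, up to absolute constant factors in the error and in the number of contours. The contour term is of order $l^{-3/2}$ or smaller whenever $\log f$ has finite variance under the target. It is never worse than order $l^{-1/2}$, whatever the dimension.

The lower bound concerns samplers that select from an independent pool and whose contours are bands of density values. It does not cover methods that adapt the proposal or move the points. The sharp rates concern bounded integrands, and for general $H\in L^1(P)$ we prove consistency only. We have not optimized the numerical constants.
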